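# The Worst Case and the Sharp Sample Size of Sample Approximation for Probabilistic Constraints with Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a joint probabilistic constraint with $m$ rows, random right-hand side and risk level $\epsilon$, together with its sample approximation at a level $\alpha<\epsilon$. We ask how many independent samples make every feasible solution of the approximation truly feasible with confidence $1-\delta$. Nothing is assumed about the distribution or the deterministic constraints. When $m\epsilon\le1$ we identify a least favorable distribution, and so obtain the exact worst-case failure probability at every sample size. For all $m$ and $\epsilon$ we show that
$$N\ \ge\ \frac{\chi^2_{2m}(\delta/2)}{2\,(\epsilon-\alpha-\alpha\log(\epsilon/\alpha))}$$
samples suffice, where $\chi^2_{2m}(\cdot)$ is the upper chi-square quantile. This removes the logarithmic factors from the bounds of Luedtke and Ahmed and of Campi and Garatti for this class. For $\delta\le1/60$ the formula is also necessary up to a factor that tends to one, uniformly in $\alpha$, as $\epsilon\to0$ and $m+\log(1/\delta)\to\infty$. Both the sufficiency and the necessity extend to problems that split into finitely many pieces with random right-hand side.

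**Key words.** probabilistic constraints, sample approximation, sample size, least favorable distribution, stochastic orders

**AMS subject classifications.** 90C15, 60E15

## 1. Introduction

A probabilistically constrained program has the form
$$\min\{f(x):x\in X_\epsilon\},\qquad X_\epsilon=\{x\in X:\Pr\{G(x,\xi)\le\mathbf 0\}\ge1-\epsilon\},$$
where $X\subseteq\mathbf R^n$, $\xi$ is a random vector and $G$ is vector valued. Its sample approximation draws independent copies $\xi^1,\dots,\xi^N$ of $\xi$. It replaces $X_\epsilon$ by the set $X^N_\alpha$ of points of $X$ that violate at most $k=\lfloor\alpha N\rfloor$ of the sampled systems $G(x,\xi^i)\le\mathbf 0$.

Luedtke and Ahmed [12] showed that, for $\alpha<\epsilon$ and under several sets of hypotheses,
$$\Pr\{X^N_\alpha\subseteq X_\epsilon\}\ge1-\delta\tag{1}$$
once $N$ is large enough. The statement concerns the whole feasible region. It therefore covers every objective, and also the heuristic solutions with which one often has to be content.

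An important case, which includes both test problems of [12], is that of a random right-hand side: $G(x,\xi)=\xi-g(x)\in\mathbf R^m$. If each coordinate of $\xi$ takes at most $U$ values, then $N\ge(\log(1/\delta)+m\log U)/(2(\epsilon-\alpha)^2)$ suffices [12, Theorem 8]. If $g(x)$ is confined to a box of width $D$ on which the distribution function is $L$-Lipschitz, then
$$N\ge\frac2{(\epsilon-\alpha)^2}\left(\log\frac1\delta+m\log\left\lceil\frac{2DL}{\epsilon-\alpha}\right\rceil\right)\tag{2}$$
suffices [12, Theorem 9].

In this paper we determine what (1) actually requires in this case. Let $I(\alpha,\epsilon)=\epsilon-\alpha-\alpha\log(\epsilon/\alpha)$, which is at least $(\epsilon-\alpha)^2/(2\epsilon)$. Let $q_m(\delta)$ be half the upper $\delta$-quantile of the chi-square law with $2m$ degrees of freedom. For a random right-hand side with arbitrary $X$, $g$ and distribution, we prove the following.

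1. If $m\epsilon\le1$, then for every $N$ and $\alpha<\epsilon$ the probability of failure is maximized by one explicit distribution, under which no two rows are ever violated together (Theorem 3).
2. For all $m$ and $\alpha<\epsilon$, (1) holds as soon as $N\ge q_m(\delta/2)/I(\alpha,\epsilon)$ (Theorem 5).
3. Put $\eta=\epsilon+q_m(\delta/2)^{-1/2}$. If $\delta\le1/60$ and $\eta\le1/100$, then no sample size up to $1-30\eta$ times this value suffices, even for the optimal solution of a linear program (Theorem 7). This holds whether or not $m\epsilon\le1$.

Statements 2 and 3 hold with $\delta/(2K)$ in place of $\delta/2$ when the problem splits into $K$ pieces with random right-hand side. This setting includes the finite feasible regions of [12, Theorem 5]. It also gives a strengthening of the Lipschitz result [12, Theorem 10].

Two lines of work have improved on (2). The first uses Vapnik–Chervonenkis theory [2], since orthants in $\mathbf R^m$ have VC dimension $m$. Talagrand's inequality [15] gives $N=O((m+\log(1/\delta))/(\epsilon-\alpha)^2)$. The relative bound of Li, Long and Srinivasan [11] gives $N=O(\epsilon(m\log(1/\epsilon)+\log(1/\delta))/(\epsilon-\alpha)^2)$. For small $\epsilon$, the first of these exceeds our sample size by a factor of order $1/\epsilon$, and the second by a factor of up to order $\log(1/\epsilon)$. Localized chaining can be expected to remove the logarithm, but it would not identify the constant or the worst case.

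The second line is the scenario approach for convex programs in $d$ variables. For $\alpha=0$ the exact worst case for the optimal solution is due to Campi and Garatti [6]. When $k$ constraints are discarded, Campi and Garatti [7] (see also Calafiore [4]) bound the failure probability by
$$\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{3}$$
Up to nondegeneracy conditions, (3) applies to our question with $d=m$, through the linear program in the variables $y=g(x)$. Its leading coefficient adds a term of order $m\log(k/m)$ to $\log(1/\delta)$. For $m\ge2$, the resulting sample size therefore exceeds ours by an unbounded factor as $\alpha\uparrow\epsilon$. The coefficient can be avoided for the solution returned by a cascaded [13] or randomized [8] discarding rule, and Calafiore [5] bounds the risk after optimal discarding through the size of a subsample that determines the solution. These results certify one solution and do not give (1).

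The closest antecedent of our method is the work of Adler and Brown [1] on the Gaussian limit of the multivariate empirical distribution function. They found the order of its tail in each fixed dimension, and in dimension two they identified the extremal case by a Gaussian comparison. Our comparison holds in every dimension and for finite samples. It splits the violation probability according to the first violated row, in the spirit of Wald's tolerance limits [17]. It then uses the closure of the upper orthant order under convolution [14, section 6.G]. The necessity proof uses a decomposition of a path at its maximum, an idea due to Williams [18] that is standard for Lévy processes [3, Chapter VII].

Section 2 contains the results and their proofs. Section 3 evaluates the bounds on an example, and section 4 lists what remains open.

## 2. Analysis of sample approximation

Throughout, $0\le\alpha<\epsilon<1$, $\delta\in(0,1)$ and $k=\lfloor\alpha N\rfloor$. The *risk* of $x$ is $V(x)=\Pr\{G(x,\xi)\not\le\mathbf 0\}$. The approximation *fails* if $X_\alpha^N\not\subseteq X_\epsilon$. As in [12], we take this event to be measurable. We work under the following hypothesis.

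*Assumption 1.* The set $X$ is a union of sets $X_1,\dots,X_K$. For each $s$ there are a measurable map $h^s$ and an arbitrary map $g^s$, both with values in $\mathbf R^m$, such that for $x\in X_s$
$$G(x,\xi)\le\mathbf 0\iff h^s(\xi)\le g^s(x).$$

A random right-hand side is the case $K=1$. A finite $X$ with arbitrary $G$ is the case $K=|X|$, $m=1$: take $X_s=\{x_s\}$, $h^s=\max_jG_j(x_s,\cdot)$ and $g^s=0$. Between these lie mixed-integer systems $T(\xi)u+g(x)\ge b(\xi)$, in which the part $u$ of $x$ that has random coefficients takes $K$ values.

For $z>0$ and $0\le a\le z$ let
$$I(a,z)=z-a-a\log(z/a)=\int_a^z\log(z/w)\,dw,$$
with $I(0,z)=z$. This function is positively homogeneous, convex in $z$ and decreasing in $a$. Since $\log(z/w)\ge1-w/z$, we have
$$I(a,z)\ge(z-a)^2/(2z).\tag{4}$$
Let $Q_m(q)=e^{-q}\sum_{i<m}q^i/i!$. This is the probability that a sum of $m$ independent standard exponential variables exceeds $q$, so $Q_m(q_m(\delta))=\delta$.

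We write $\mathrm{Poi}(a)$ for a Poisson variable with mean $a$. For a point process $\Pi$ on $(0,\infty)$, $\Pi(t)$ is the number of points in the open interval $(0,t)$. We shall use Teicher's inequalities [16]:
$$\Pr\{\mathrm{Poi}(a)\le a\}\ge1/e\ \text{ for all }a>0,\qquad\Pr\{\mathrm{Poi}(a)\le a\}\ge1/2\ \text{ for integers }a>0.\tag{5}$$

### 2.1. A comparison principle

Let $\zeta$ be any random vector in $\mathbf R^m$; later it will be $h^s(\xi)$. For $y\in\mathbf R^m$ let $A(y)=\{w\in\mathbf R^m:w\not\le y\}$ and $v(y)=\Pr\{\zeta\in A(y)\}$. Let $M_N(y)$ be the number of the first $N$ independent copies of $\zeta$ that lie in $A(y)$.

As $y'\downarrow y$ we have $v(y')\to v(y)$ and $M_N(y')\le M_N(y)$. Hence, if some $y$ satisfies $v(y)>\epsilon$ and $M_N(y)\le k$, so does some rational $y$. The same is true of an inequality $av(y)-bM_N(y)>q$ with $a,b>0$. It is therefore enough to bound the probabilities of such events with $y$ restricted to an arbitrary finite set.

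Define
$$t_j(y)=\Pr\{\zeta_j>y_j\ \text{ and }\ \zeta_i\le y_i\text{ for all }i<j\},\qquad j=1,\dots,m.$$
Then $\sum_jt_j(y)=v(y)$.

**Lemma 1.** *For every finite nonempty $Y\subset\mathbf R^m$,*
$$\Pr\Big\{\zeta\in\bigcap_{y\in Y}A(y)\Big\}\ge\sum_{j=1}^m\min_{y\in Y}t_j(y).$$

*Proof.* Let $\bar y$ be the componentwise maximum of $Y$. Then $A(\bar y)\subseteq A(y)$ for all $y\in Y$, so the left-hand side is at least $\sum_jt_j(\bar y)$. Given $j$, choose $y\in Y$ with $y_j=\bar y_j$. Since $y_i\le\bar y_i$ for $i<j$, the event defining $t_j(y)$ is contained in the event defining $t_j(\bar y)$. Thus $t_j(\bar y)\ge t_j(y)$, and summing over $j$ proves the claim. ∎

The next lemma is the known closure property of the upper orthant order, in the form we need.

**Lemma 2.** *Let $Y$ be finite, and let $\sigma,\sigma'$ be random vectors in $\{0,1\}^Y$ such that*
$$\Pr\{\sigma_y=1\ \forall y\in Y'\}\ge\Pr\{\sigma'_y=1\ \forall y\in Y'\}$$
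*for all nonempty $Y'\subseteq Y$. Let $\Sigma$ and $\Sigma'$ be sums of $N$ independent copies of $\sigma$ and $\sigma'$, respectively. Then $\Pr\{\Sigma\ge r\}\ge\Pr\{\Sigma'\ge r\}$ for every integer vector $r$.*

*Proof.* Replace the copies of $\sigma$ by copies of $\sigma'$ one at a time. At each step, condition on the sum $a$ of the other $N-1$ terms. If $r_y-a_y\ge2$ for some $y$, the event is impossible both before and after the replacement. Otherwise it requires exactly that the remaining term equal one on $Y'=\{y:r_y-a_y=1\}$. By hypothesis, the replacement does not increase the probability of this. ∎

We now describe the model for which Lemma 1 is an equality. Let $J$ be uniform on $\{1,\dots,m\}$ and let $U$ be independent and uniform on $(0,1)$. For $t\in[0,1/m]^m$ let $A^\circ(t)$ be the event $\{U<mt_J\}$. For every finite nonempty set $\mathcal T$ of such vectors,
$$\Pr\Big\{\bigcap_{t\in\mathcal T}A^\circ(t)\Big\}=\sum_{j=1}^m\min_{t\in\mathcal T}t_j.\tag{6}$$
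Let $M_N^\circ(t)$ count the occurrences of $A^\circ(t)$ among $N$ independent copies of $(J,U)$. Let $U_{j,(i)}$ be the $i$th smallest sampled value of $U$ with label $j$, taken to be $1$ if there are fewer than $i$ such values. Put
$$R=\max\Big\{\sum_jt_j:\ t\in[0,1/m]^m,\ M^\circ_N(t)\le k\Big\}=\frac1m\max_{k_1+\dots+k_m\le k}\ \sum_{j=1}^mU_{j,(k_j+1)},$$
where the $k_j$ are nonnegative integers, and define
$$\pi=\pi(m,N,k,\epsilon)=\Pr\{R\ge\epsilon\}.$$
Either $R=1$, or $mR$ is an integer plus a nonempty sum of distinct sampled values of $U$. Hence $\Pr\{R=\epsilon\}=0$.

The *reference problem* with $K$ pieces is defined as follows. Let $\xi=(\xi^{(1)},\dots,\xi^{(K)})$ consist of independent copies of $(1-U)e_J$, where $e_j$ is the $j$th unit vector of $\mathbf R^m$. Let
$$X=\{1,\dots,K\}\times[0,1]^m,\qquad G((s,w),\xi)=\xi^{(s)}-w,\qquad f(s,w)=\sum_jw_j.$$
This problem satisfies Assumption 1. For $K=1$ it is a linear program with random right-hand side.

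The point $(s,w)$ is violated exactly when $A^\circ(t)$ occurs in the $s$th copy, where $t_j=(1-w_j)/m$. Its risk is therefore $\sum_jt_j=1-f(s,w)/m$. Consequently
$$\Pr\{\text{the reference problem fails}\}=1-(1-\pi)^K.\tag{7}$$
Moreover, when it fails, every optimal solution of the sample approximation is infeasible, because minimizing $f$ maximizes the risk.

### 2.2. Feasible solutions

#### 2.2.1. The exact worst case

**Theorem 3.** *Suppose that Assumption 1 holds and $m\epsilon\le1$. Then for every $N$,*
$$\Pr\{X_\alpha^N\subseteq X_\epsilon\}\ge1-K\,\pi(m,N,k,\epsilon).$$
*For $K=1$ the reference problem attains equality.*

*Proof.* Fix $s$ and let $\zeta=h^s(\xi)$. If some $x\in X_s$ lies in $X^N_\alpha\setminus X_\epsilon$, then $y=g^s(x)$ satisfies $v(y)>\epsilon$ and $M_N(y)\le k$. It suffices to show that such a $y$ exists with probability at most $\pi$.

Let $Y$ be a finite set of points with $v(y)>\epsilon$, and put $t'(y)=\epsilon\,t(y)/v(y)$. Then $t'(y)\le t(y)$ and $\sum_jt'_j(y)=\epsilon\le1/m$. In particular $t'(y)\in[0,1/m]^m$. By Lemma 1 and (6), the indicators of the events $\{\zeta\in A(y)\}$ and $A^\circ(t'(y))$, $y\in Y$, satisfy the hypothesis of Lemma 2. Taking $r_y=k+1$ and passing to complements gives
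$$\Pr\{\exists y\in Y:M_N(y)\le k\}\le\Pr\{\exists y\in Y:M^\circ_N(t'(y))\le k\}\le\Pr\{R\ge\epsilon\}=\pi.$$
Let $Y$ increase to the set of all rational points with $v(y)>\epsilon$, and then sum over $s$. The last assertion is (7). ∎

For general $K$, Theorem 3 and (7) place the worst-case failure probability between $1-(1-\pi)^K$ and $K\pi$. The number $\pi$ does not depend on the problem data. It can be estimated by simulating $R$, each value of which is given by a dynamic program over the $m$ labels.

For $m=1$ the condition $m\epsilon\le1$ is automatic, and $\pi$ is the binomial probability
$$\rho(\alpha,\epsilon,N)=\sum_{i\le k}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$
In that case Theorem 3 is the familiar union bound behind [12, Theorems 5 and 7].

#### 2.2.2. A bound for all risk levels

When $m\epsilon>1$, the vectors $t'(y)$ need not fit into $[0,1/m]^m$. A Poisson sample size removes this obstacle. It also makes the $m$ labels independent, which leads to a closed form.

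**Lemma 4.** *Let $\theta\in(0,1)$, $b=-\log(1-\theta)$, $\lambda>0$ and $q>0$. For every distribution of $\zeta$,*
$$\Pr\{\exists y\in\mathbf R^m:\ \theta\lambda v(y)-bM_N(y)>q\}\le\frac{Q_m(q)}{\Pr\{\mathrm{Poi}(\lambda)\le N\}}.$$

*Proof.* Denote the left-hand side by $\varphi(N)$, and let $\nu$ be a $\mathrm{Poi}(\lambda)$ variable independent of the sample. Since $\varphi$ is nonincreasing, $\varphi(N)\Pr\{\nu\le N\}\le\mathbb E\varphi(\nu)$. We show that $\mathbb E\varphi(\nu)\le Q_m(q)$.

Let $\zeta'$ be a copy of $\zeta$ with probability $1/m$, and otherwise a dummy symbol that lies in no $A(y)$. A sample of $\zeta'$ of size $\mathrm{Poi}(m\lambda)$ contains $\mathrm{Poi}(\lambda)$ independent copies of $\zeta$. It therefore produces counts with the same joint law as $(M_\nu(y))_y$.

Fix a finite set $Y$. Each vector $t(y)/m$ lies in $[0,1/m]^m$. By Lemma 1 and (6), the indicators of $\{\zeta'\in A(y)\}$ and $A^\circ(t(y)/m)$, $y\in Y$, satisfy the hypothesis of Lemma 2. In a sample of $(J,U)$ of size $\mathrm{Poi}(m\lambda)$, the values of $U$ with the different labels form independent Poisson processes of rate $\lambda$ on $(0,1)$. So $A^\circ(t(y)/m)$ occurs $\sum_j\Pi_j(\lambda t_j(y))$ times, where $\Pi_1,\dots,\Pi_m$ are independent Poisson processes of unit rate.

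Apply Lemma 2 conditionally on the sample size, with $r_y=\lceil(\theta\lambda v(y)-q)/b\rceil$. Since $v(y)=\sum_jt_j(y)$, we obtain
$$
\begin{aligned}
\Pr\{\exists y\in Y:\theta\lambda v(y)-bM_\nu(y)>q\}
&\le\Pr\Big\{\exists y\in Y:\sum_j\big[\theta\lambda t_j(y)-b\,\Pi_j(\lambda t_j(y))\big]>q\Big\}\\
&\le\Pr\Big\{\sum_j\sup_{t\ge0}\,[\theta t-b\,\Pi_j(t)]>q\Big\}.
\end{aligned}
$$
The process $\exp(\theta t-b\Pi_j(t))=e^{\theta t}(1-\theta)^{\Pi_j(t)}$ is a nonnegative martingale with mean one. By the maximal inequality, each supremum exceeds $a\ge0$ with probability at most $e^{-a}$. The $m$ suprema are independent, so the last probability is at most $Q_m(q)$. Letting $Y$ increase to $\mathbf Q^m$ completes the proof. ∎

**Theorem 5.** *Suppose that Assumption 1 holds. Then for every $N$,*
$$\Pr\{X^N_\alpha\subseteq X_\epsilon\}\ge1-2K\,Q_m\big(N\,I(\alpha,\epsilon)\big).\tag{8}$$
*More generally, for every $\lambda\ge N$ the failure probability is at most $K\,Q_m(I(\alpha N,\lambda\epsilon))/\Pr\{\mathrm{Poi}(\lambda)\le N\}$.*

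*Proof.* If the approximation fails, then for some $s$ there is a $y$ with $v(y)>\epsilon$ and $M_N(y)\le\alpha N$, where $\zeta=h^s(\xi)$.

If $\alpha>0$, take $\theta=1-\alpha N/(\lambda\epsilon)$. This $y$ then satisfies
$$\theta\lambda v(y)-bM_N(y)>\theta\lambda\epsilon-b\alpha N=I(\alpha N,\lambda\epsilon).$$
Apply Lemma 4 and sum over $s$. If $\alpha=0$, apply the lemma with $q=\theta\lambda\epsilon$ and let $\theta\uparrow1$. This proves the general bound. The choice $\lambda=N$, together with (5), gives (8). ∎

By Theorem 5, confidence $1-\delta$ is reached when
$$N\ge\frac{q_m(\delta/(2K))}{I(\alpha,\epsilon)}.\tag{9}$$
The chi-square tail bound of Laurent and Massart [10, Lemma 1] gives $q_m(e^{-a})\le m+\sqrt{2ma}+a$ for $a>0$. It is therefore enough to take
$$N\ge\frac{m+\sqrt{2m\log(2K/\delta)}+\log(2K/\delta)}{I(\alpha,\epsilon)}.\tag{10}$$
By (4), the factor $1/I(\alpha,\epsilon)$ is at most $2\epsilon/(\epsilon-\alpha)^2$. The support size, the Lipschitz constant and the box width of [12, Theorems 8 and 9] no longer appear, and no logarithm multiplies $m$.

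Lemma 4 also gives a certificate that does not refer to $\alpha$. Fix $\theta$ in advance. With confidence $1-\delta$, every $x\in X$ then satisfies
$$V(x)\le\frac{b\,k(x)+q_m(\delta/(2K))}{\theta N},$$
where $k(x)$ is the number of sampled systems that $x$ violates. One may thus try many values of $\alpha$ on the same sample without any further union bound.

#### 2.2.3. Lipschitz continuous $G$

Continuous variables with random coefficients can be handled with a margin, as in [12, Theorem 10]. Write $x=(u,w)$ with $u\in\mathbf R^p$, and suppose that
$$G(x,\xi)=h(u,\xi)-g(x)\in\mathbf R^m.$$
For $\gamma>0$, let $X^N_{\alpha,\gamma}$ be the set of $x\in X$ for which $G(x,\xi^i)+\gamma\mathbf 1\le\mathbf 0$ holds for all but at most $k$ indices $i$.

**Corollary 6.** *Suppose that the projection of $X$ on the $u$ variables has $\ell_\infty$-diameter at most $D$. Suppose also that on this projection $\|h(u,\xi)-h(u',\xi)\|_\infty\le L\|u-u'\|_\infty$ for all $\xi$, where $D,L>0$. Let $K=\lceil LD/\gamma\rceil^p$. Then*
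$$\Pr\{X^N_{\alpha,\gamma}\subseteq X_\epsilon\}\ge1-2K\,Q_m(N\,I(\alpha,\epsilon)).$$
*If $m\epsilon\le1$, this probability is also at least $1-K\pi(m,N,k,\epsilon)$.*

*Proof.* Partition the projection into at most $K$ nonempty cells of diameter at most $\gamma/L$. Let $X_s$ consist of the points of $X$ whose $u$ lies in cell $s$. Let $h^s(\xi)$ be the componentwise supremum of $h(\cdot,\xi)$ over that cell. It is measurable because, by continuity, a countable dense subset of the cell gives the same supremum.

Define $G'(x,\xi)=h^s(\xi)-g(x)$ on $X_s$. Then $G'$ satisfies Assumption 1, and $G\le G'\le G+\gamma\mathbf 1$. Hence $X^N_{\alpha,\gamma}$ is contained in the sample feasible region of $G'$, and the true feasible region of $G'$ is contained in $X_\epsilon$. Apply Theorems 5 and 3 to $G'$. ∎

Theorem 10 of [12] is the setting $p=n$, $m=1$, $g=0$. Its failure bound is $\lceil1/\beta\rceil\lceil2LD/\gamma\rceil^ne^{-2N(\epsilon-\alpha-\beta)^2}$ for $\beta\in(0,\epsilon-\alpha)$, and the corollary replaces this by $\lceil LD/\gamma\rceil^n\rho(\alpha,\epsilon,N)$. That special case is elementary. The substantive gain is that the variables $w$ need not be bounded or discretized, and that their number does not enter the bound.

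### 2.3. Necessity of the sample size

Let $N^*=N^*(m,K,\alpha,\epsilon,\delta)$ be the smallest $N$ for which (1) holds for all problems satisfying Assumption 1.

**Theorem 7.** *Let $\delta\le1/60$ and $q=q_m(\delta/(2K))$. Suppose that $\eta:=\epsilon+q^{-1/2}\le1/100$. Then for every $\alpha\in[0,\epsilon)$,*
$$(1-30\eta)\,\frac q{I(\alpha,\epsilon)}\ <\ N^*\ \le\ \left\lceil\frac q{I(\alpha,\epsilon)}\right\rceil.$$
*More precisely, if $N\,I(\alpha,\epsilon)\le(1-30\eta)q$, then with probability greater than $\delta$ every optimal solution of the sample approximation of the reference problem is infeasible.*

The proof shows that little is lost in Lemma 4 by maximizing over each label separately. It relies on the following description of a Poisson process split at the maximizer, which we derive directly.

**Lemma 8.** *Let $\theta\in(0,1)$, $b=-\log(1-\theta)$ and $\mu=\theta-b(1-\theta)$. Take three independent objects:*

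- *a Poisson process $\tilde\Pi$ of rate $1-\theta$;*
- *a standard exponential variable $E$;*
- *a unit-rate Poisson process $\Pi'$ conditioned on the event $B=\{\sup_t[\theta t-b\Pi'(t)]<b\}$.*

*Let $T$ be the first time at which $\theta t-b\tilde\Pi(t)$ reaches $E$. Then the following hold.*

(i) *The points of $\tilde\Pi$ in $(0,T)$, the point $T$, and the points of $\Pi'$ shifted by $T$ together form a unit-rate Poisson process.*

(ii) *$\mathbb E[\mu T\mid E]=E$ and $\operatorname{Var}(\mu T\mid E)\le2E$.*

(iii) *For each $w\ge0$, $\Pi'(w)$ stochastically dominates $\mathrm{Poi}(w)$.*

*Proof.* We have $\mu=(1-\theta)(e^b-1-b)\ge(1-\theta)b^2/2>0$. The process $\theta t-b\tilde\Pi(t)$ thus has positive drift $\mu$ and no upward jumps. So $T$ is finite, and the process equals $E$ at time $T$.

(i) Let $\Pi$ be a unit-rate process with points $s_1<s_2<\cdots$. Since $b>\theta$, the function $\theta t-b\Pi(t)$ tends to $-\infty$. Almost surely it has a unique maximizer, which is one of the points. The maximizer is $s_{r+1}$ exactly when
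$$\theta s_{r+1}-br>\theta s_i-b(i-1)\qquad\text{for all }i\le r\tag{11}$$
and the process of later points, shifted back by $s_{r+1}$, lies in $B$.

For fixed $r$, this shifted process is a unit-rate process independent of $s_1,\dots,s_{r+1}$. Therefore the list $(r;s_1,\dots,s_{r+1})$ of points up to the maximizer has density $\Pr(B)e^{-s_{r+1}}$ on the set of increasing positive sequences satisfying (11). In particular $\Pr(B)>0$. The later points are independent of this list and have the law of $\Pi'$.

Now list the $r$ points of $\tilde\Pi$ before $T$, followed by $s_{r+1}=T$. That $T$ is a first passage time is again expressed by (11), and $E=\theta s_{r+1}-br$. Changing variables from $E$ to $s_{r+1}$, we find that this list has density
$$(1-\theta)^re^{-(1-\theta)s_{r+1}}\cdot\theta e^{-(\theta s_{r+1}-br)}=\theta e^{-s_{r+1}}$$
on the same set. The two probability densities are proportional, and hence equal. This proves (i).

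(ii) Condition on $E$. The process $\theta t-b\tilde\Pi(t)-\mu t$ is a martingale with variance $b^2(1-\theta)t$. Optional stopping at $\min(T,t)$ shows that $T$ has finite mean. Wald's identities then give $\mathbb E[\mu T\mid E]=E$ and
$$\operatorname{Var}(\mu T\mid E)=b^2(1-\theta)E/\mu\le2E.$$

(iii) The events $B$ and $\{\Pi'(w)\ge i\}$ are both preserved when points are added. Under the unconditioned law, two such events are nonnegatively correlated, by the Harris–FKG inequality for Poisson processes [9, Theorem 20.4]. This gives (iii). ∎

*Proof of Theorem 7.* The upper bound is (9). For the lower bound, fix $N$ with $N\,I(\alpha,\epsilon)\le(1-30\eta)q$. By (7) it suffices to show that $\pi>2\delta/K$, since then $1-(1-\pi)^K>1-e^{-2\delta}\ge\delta$.

We may assume $\alpha>0$. Indeed, replacing $\alpha=0$ by a positive number below $\min(\epsilon,1/N)$ leaves $k$ unchanged and decreases $I(\alpha,\epsilon)$.

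*Step 1: the Gamma tail.* The first inequality in (5), with $a\uparrow m$, gives $Q_m(m)\ge1/e$. Since $20\delta/K\le1/3$, the number $q_0=q_m(20\delta/K)$ satisfies $m\le q_0\le q$.

The ratio
$$\frac{Q_m(a)}{|Q_m'(a)|}=\int_0^\infty(1+w/a)^{m-1}e^{-w}\,dw$$
is nonincreasing in $a$. At $a=m$ it is at most $m!\,e^m/m^m\le e\sqrt m$. Hence
$$Q_m(a+w)\le Q_m(a)\,e^{-w/(e\sqrt m)}\qquad(a\ge m,\ w\ge0).$$
This has two consequences. First, $q-q_0\le e\sqrt m\log40\le11\sqrt q$. Second, if $\Gamma$ is a sum of $m$ independent standard exponentials, then
$$\Pr\{q_0\le\Gamma\le q_0+3\sqrt q\}\ge(1-e^{-3/e})\,\frac{20\delta}K>\frac{10\delta}K.\tag{12}$$

*Step 2: the parameters.* Put $\kappa=\alpha N$ and
$$\ell=q-18\sqrt q-24\epsilon q\ \ge\ 0.76\,q.$$
Let $z>\kappa$ solve $I(\kappa,z)=\ell$, and set
$$\theta=1-\kappa/z,\qquad\lambda=z/\epsilon,\qquad c=\lambda/m.$$
With $b$ and $\mu$ as in Lemma 8, we have $\mu z=\ell$ and $\mu c=\ell/(\epsilon m)$. By (4), $\theta^2z\le2\ell\le2q$.

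The convex function $I(\kappa,\cdot)$ has derivative $\theta$ at $z$, and $I(\kappa,N\epsilon)=N\,I(\alpha,\epsilon)$. Therefore
$$\theta(z-N\epsilon)\ge\ell-N\,I(\alpha,\epsilon)\ge6\epsilon q+12\sqrt q\ge\theta\Big(\tfrac32\epsilon\theta z+5\sqrt{\epsilon z}\Big),$$
where the last step uses $\theta^2z\le2q$. Dividing by $\theta\epsilon$ gives
$$\lambda-\tfrac32\theta z-5\sqrt\lambda\ge N.\tag{13}$$

*Step 3: the sample.* Construct independent unit-rate processes $\Pi_1,\dots,\Pi_m$ from independent triples $(\tilde\Pi_j,E_j,\Pi_j')$ as in Lemma 8, with passage times $T_j$. Give the points of $\Pi_j$ in $(0,c)$ the label $j$, and divide them by $c$. Listed in random order, these labeled points are the first $\nu$ terms of an independent sequence of copies of $(J,U)$, where $\nu=\sum_j\Pi_j(c)$ is a $\mathrm{Poi}(\lambda)$ variable independent of that sequence.

Let $\mathcal F$ be the event that $\nu\ge N$ and that some $\tau\in[0,c]^m$ satisfies
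$$\sum_j\tau_j=z,\qquad\sum_j\Pi_j(\tau_j)\le\kappa.$$
On $\mathcal F$, the vector $t=\tau/\lambda$ lies in $[0,1/m]^m$, has coordinate sum $\epsilon$, and satisfies $M_N^\circ(t)\le M^\circ_\nu(t)\le k$. Thus $\pi\ge\Pr(\mathcal F)$.

Let $\Gamma=\sum_jE_j$. By (12), it remains to prove that
$$\Pr\{\mathcal F\mid\Gamma=u\}\ge1/5\qquad\text{for every }u\in[q_0,q_0+3\sqrt q].$$
For such $u$ we have $u\ge m$ and $q-11\sqrt q\le u\le q+3\sqrt q\le1.03\,q$.

*Step 4: four events.* In this step all probabilities and moments are conditional on $\Gamma=u$. Write $W_j=\mu T_j$, $S_j=\min(T_j,c)$ and $S=\sum_jS_j$.

(a) By Lemma 8(ii) and Chebyshev's inequality, $|\sum_jW_j-u|<6\sqrt u$ except with probability at most $1/18$. In that case
$$q-18\sqrt q<\sum_jW_j<1.1\,q.$$

(b) Let $O=\sum_j(W_j-\mu c)_+$, so that $\mu S=\sum_jW_j-O$. We have $(w-a)_+\le w^2/(4a)$ for $a>0$, and $\mathbb E[W_j^2\mid E_j]\le E_j^2+2E_j$. Also $(E_1,\dots,E_m)/u$ is uniform on the simplex, so $\mathbb E\sum_jE_j^2=2u^2/(m+1)$. It follows that
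$$\mathbb E\,O\le\frac{\epsilon m}{4\ell}\Big(\frac{2u^2}{m}+2u\Big)\le\frac{\epsilon u^2}{\ell}\le\frac32\,\epsilon q.$$
By Markov's inequality, $O<24\epsilon q$ except with probability at most $1/16$.

(c) Concatenate the restrictions of the $\tilde\Pi_j$ to $(0,S_j)$, for $j=1,\dots,m$, and continue with an independent process of rate $1-\theta$. Given the $E_j$, each $S_j$ is a bounded stopping time for $\tilde\Pi_j$. By the strong Markov property, the resulting process $\hat\Pi$ is Poisson with rate $1-\theta$. Since $(1-\theta)z=\kappa$, (5) shows that $\hat\Pi(z)\le\kappa$ with probability at least $1/e$.

(d) We have $\nu\ge\sum_j\tilde\Pi_j(S_j)+\sum_j\Pi_j'(c-S_j)$. Given all the $\tilde\Pi_j$ and $E_j$, Lemma 8(iii) shows that the second sum stochastically dominates a variable $\nu'$ whose conditional law is $\mathrm{Poi}(\lambda-S)$. Now
$$\sum_j\tilde\Pi_j(S_j)+\nu'-(\lambda-\theta S)=\sum_j\big[\tilde\Pi_j(S_j)-(1-\theta)S_j\big]+\big[\nu'-(\lambda-S)\big].$$
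By optional stopping, this variable has mean zero and variance $\mathbb E[(1-\theta)S+\lambda-S]\le\lambda$. By Chebyshev's inequality, $\nu>\lambda-\theta S-5\sqrt\lambda$ except with probability at most $1/25$.

*Step 5: conclusion.* The four events occur together with conditional probability at least
$$\frac1e-\frac1{18}-\frac1{16}-\frac1{25}>\frac15.$$
When they do, (a) and (b) give $\ell<\mu S<1.1\,q\le\frac32\ell$, that is, $z<S<\frac32z$. Then (d) and (13) give $\nu\ge N$.

Since $S>z$, the first $z$ units of time in the concatenation consist of initial intervals $(0,\tau_j)$ with $0\le\tau_j\le S_j$ and $\sum_j\tau_j=z$. On these intervals $\Pi_j$ agrees with $\tilde\Pi_j$. Hence $\sum_j\Pi_j(\tau_j)\le\hat\Pi(z)\le\kappa$ by (c), and $\mathcal F$ occurs. ∎

For $\delta\le1/60$ we have $q\ge\max\{m,\log(2K/\delta)\}$. Theorem 7 therefore yields
$$N^*=(1+o(1))\,\frac{q_m(\delta/(2K))}{I(\alpha,\epsilon)}\qquad\text{as }\epsilon\to0\text{ and }m+\log(K/\delta)\to\infty,$$
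uniformly in $\alpha$ and with no relation required among the other parameters. For example, if also $m\to\infty$, $\log(K/\delta)=o(m)$ and $\alpha/\epsilon\to1$, then
$$N^*\sim\frac{2m\epsilon}{(\epsilon-\alpha)^2}.$$

A relative error of order $\epsilon$ cannot be avoided in Theorem 7. For $m=K=1$ and $\alpha=0$, Theorem 3 gives $N^*=\lceil\log\delta/\log(1-\epsilon)\rceil$. As $\delta\to0$, the ratio of this number to $q/\epsilon$ tends to $1-\epsilon/2+O(\epsilon^2)$.

## 3. Numerical illustration

The transportation problem of [12, section 3.2] has a random right-hand side with $m=50$ and $\epsilon=0.05$. We take $\alpha=0.03$, one of the levels used there, and $\delta=10^{-3}$. Then $I(\alpha,\epsilon)\approx0.004675$ and $q_{50}(\delta/2)\approx76.6$. The table gives rounded evaluations of the a priori bounds; no simulation is involved.

| Bound | Sample size |
|---|---|
| Luedtke–Ahmed (2), with $DL=1$ | $1.2\times10^6$ |
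| Campi–Garatti (3), with $d=50$ | $5\times10^4$ |
| Explicit bound (10) | $1.82\times10^4$ |
| Chi-square bound (9) | $1.64\times10^4$ |

The experiments in [12] used at most $10^4$ samples and checked feasibility afterward. Bound (9) is within a factor of two of that size, and it certifies in advance every feasible solution of the approximation, for every demand distribution.

## 4. Concluding remarks

For a random right-hand side, we have found the exact worst case of the feasibility guarantee (1) when $m\epsilon\le1$. We have also given a sample size that is valid at every risk level and has the best possible leading constant as $\epsilon\to0$ and $m+\log(1/\delta)\to\infty$.

Three limitations remain. First, we do not know the least favorable distribution for general $m\epsilon>1$. Second, the constants in Theorem 7 were not optimized, and that theorem does not cover moderate instances such as the one in section 3, although the upper bounds do. Third, continuous variables with random coefficients are treated only through the margin and covering of Corollary 6. It would be interesting to know whether (9), with $m$ replaced by the number of variables, remains valid for the optimal solution of a general convex problem.
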